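# Singular Limits and Periodic Bursts of the Pseudo Likelihood Estimator in Interval-Censored Three-State Models with Delayed Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

Multistate models with imaging covariates are fitted after the image has been reduced to a few principal component scores, so the working model is slightly wrong. We determine what nonparametric maximum likelihood then estimates. We treat the progressive three-state model with bounded baseline covariates, an optional shared Gaussian random effect, separated and continuously distributed examination times, and delayed entry.

Let the data depart from the model by an amount $\delta$, in a direction outside a proper closed subspace. For every sufficiently small fixed $\delta$, every limit of the estimator has two transition intensities whose product is zero almost everywhere on some interval. If $\delta\to0$ and $n\delta^3\to\infty$, the bias solves a ridge problem in a model enlarged by a transition that skips the middle state, and the fitted curves oscillate around this bias. Where the local information matrix satisfies a diagonal dominance condition, the oscillation converges to a periodic sequence of bursts and pauses, described by an explicit polygon. Omitting an independent imaging component produces such a departure for almost all values of its covariance, the overall transition rate and the distribution of the entry state.

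## 1. Introduction

Cohort studies of Alzheimer's disease (AD) follow participants from normal cognition (CN) through mild cognitive impairment (MCI) to dementia. The state is recorded only at clinic visits, so every transition time is interval-censored. Nonparametric maximum likelihood is attractive for such data because it imposes no shape on the transition intensities. Frydman (1992) developed it for a periodically observed three-state process. Gu, Zeng, Heiss and Lin (2024) treated regression models with random effects, and Gomon and Putter (2024) treated Markov models without loops.

Qi, Kang and Gu (2026) added brain images as functional covariates. They retain a few functional principal component (FPC) scores and maximize the resulting pseudo likelihood. Their error bound is proved by passing through a pseudo-true parameter, the maximizer of the expected log pseudo likelihood. In practice they retain enough scores to explain a set proportion of variance, so the truncation error does not vanish as the sample grows. The pseudo-true parameter is then what the analysis reports, and it matters what this parameter looks like.

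Existing theory suggests that it looks like the truth. Under correct specification the cumulative intensities converge at rate $n^{-1/3}$ (Gu et al., 2024), and related estimators have Brownian local limits (Groeneboom, Maathuis and Wellner, 2008). Under misspecification, maximum likelihood converges to a Kullback–Leibler projection (White, 1982; Patilea, 2001; Jankowski, 2014). In a regular model, a small departure moves this projection by its orthogonal projection onto the scores. One would therefore expect a small smooth departure to cause a small smooth change in the intensities.

We show that this expectation fails. Our setting is the progressive three-state model with bounded baseline covariates, separated and continuously distributed visits, and delayed entry. For a departure of size $\delta$ in a generic direction we prove three results.

1. For small fixed $\delta$, the limit of the estimator is singular. On some interval, at almost every time, at least one of its two intensities is zero. The error in the intensities therefore does not shrink with $\delta$.
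2. For $n^{-1/3}\ll\delta\ll1$, we find the exact first-order bias of every parameter. We also find the mean square of an additional oscillation of the same order.
3. In the same range, under a diagonal dominance condition, we find the local limit law at a randomly chosen time. It is a deterministic periodic function with a random phase.

We also prove that FPC truncation typically produces such a departure, even when the variance of the shared random effect is estimated. To our knowledge, this behavior has not been described before.

Several ideas come from other fields. Rapid alternation of two controls generates motion along their commutator (Sussmann and Liu, 1991). The perturbation behind the first result is a likelihood version of the second-order condition of Goh (1966). We describe oscillations by closed measures, as in Mañé (1996), and by random local patterns, as in Alberti and Müller (2001).

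## 2. Motivation

Qi et al. (2026) report three pairs of adjacent visits at which the diagnosis moves from CN to AD. Their model explains such a pair by two transitions between the visits. The following heuristic shows how the estimator can change the probability of this event at little cost.

Take constant intensities $h_1$ for CN to MCI and $h_2$ for MCI to AD. Replace the two cumulative intensities by staircases with common step length $\epsilon$, letting the first jump just before the second. Over one step, the probabilities of remaining in CN and in MCI are unchanged. The probability of passing from CN to AD rises from about $h_1h_2\epsilon^2/2$ to about $h_1h_2\epsilon^2$. There are $1/\epsilon$ steps per unit time, so the staircase imitates a direct transition with rate $h_1h_2\epsilon/2$. Reversing the order of the jumps reverses the sign.

Suppose that the best smooth fit misses the frequency of such pairs by order $\delta$. A staircase then gains order $\delta\epsilon$ in expected log likelihood. It loses order $\epsilon^2$ by misplacing the cumulative intensities at the visit times. Steps of length proportional to $\delta$ therefore improve on the smooth fit, however small $\delta$ is.

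## 3. Methods

### 3.1. Model setup

For $j=1,2$, transition $j$ leads from state $j$ to state $j+1$. The vector $Z$ has fixed dimension and contains the scalar covariates and the retained FPC scores. In the working model, transition $j$ has intensity
$$w_j\,dH_j(t),\qquad w_j=\exp(\gamma_j^{\mathsf T}Z+b),\qquad b\sim N(0,\sigma^2).$$
Write $\theta=(\gamma_1,\gamma_2,\sigma^2)$, $H=(H_1,H_2)$ and $\vartheta=(\theta,H)$. Each $H_j$ is continuous and nondecreasing on $[0,\tau]$, with $H_j(0)=0$ and $H_j(\tau)\le B$. The Markov model without covariates is a special case.

Let $E_j$ be the $3\times3$ matrix with $-1$ in position $(j,j)$, $1$ in position $(j,j+1)$ and zeros elsewhere. The transition matrix solves
$$d_tP(s,t)=P(s,t)\{w_1E_1\,dH_1(t)+w_2E_2\,dH_2(t)\},\qquad P(s,s)=I.$$

### 3.2. Intermittent observation and pseudo likelihood

A subject is seen in states $S_0,\dots,S_Q$ at times $\tau_0<\dots<\tau_Q$. The entry time $\tau_0$ varies between subjects, as it does when age is the time scale. Put $P_q=P(\tau_{q-1},\tau_q)$. The subject contributes
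$$L_\vartheta=E_b\prod_{q=1}^QP_q^{(S_{q-1},S_q)},\qquad \ell_\vartheta=\log L_\vartheta .$$

### 3.3. Functional principal component truncation

Let $\mathbb P_0$ be the law of one observation under $\vartheta_0=(\theta_0,H_0)$, and let $h=H_0'$. The $n$ observations are drawn independently from a nearby law $\mathbb P_\delta$, where
$$d\mathbb P_\delta/d\mathbb P_0=1+\delta\psi_\delta,\qquad \psi_\delta\to\psi\ \text{ as }\delta\downarrow0. \tag{1}$$

FPC truncation has this form. Write the omitted part of the imaging effect on transition $j$ as $\delta^{1/2}\zeta_j$, so that the true multiplier is $w_j\exp(\delta^{1/2}\zeta_j)$. Suppose that $\zeta$ has mean zero, covariance matrix $C$ and all exponential moments. Suppose also that it is independent of $b$, $Z$, the visit times and the entry state. Taylor expansion gives (1), with uniform convergence to
$$\psi_C=\frac1{2L_{\vartheta_0}}\sum_{i,j}C_{ij}\,\partial_i\partial_jL_{\vartheta_0}, \tag{2}$$
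where $\partial_j$ is the derivative with respect to $\gamma_j^{\mathsf T}Z$.

### 3.4. Nonparametric maximum pseudo likelihood estimation

The estimator $\hat\vartheta=(\hat\theta,\hat H)$ maximizes the empirical mean $\mathbb P_n\ell_\vartheta$ over $\theta$ and over the values of $H$ at the pooled visit times. Between these times, $H$ is interpolated by any fixed continuous monotone rule.

One such rule raises $H_2$ first and $H_1$ second. A subject in state $j$ then stays with probability $\exp(-w_j\Delta H_j)$ and otherwise moves to $j+1$. This gives the criterion maximized by the Poisson EM algorithm of Qi et al. (2026).

The theorems remain true if $Z_i$ is replaced by an estimate $\hat Z_i$ for which $\max_i|\hat Z_i-Z_i|$ is $O_p(n^{-1/2})$ and tends to zero almost surely.

## 4. Asymptotic theory

Conditions 1–4 are listed in Section S.1. They require positive continuous intensities, bounded covariates and uniform convergence in (1). They also require separated visits with a continuous density, delayed entry, and a positive fraction of visits at $0$ and at $\tau$. Identifiability and invertibility of the information are proved from these conditions.

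### 4.1. Scores

For a matrix $Y$ that may depend on $b$, put
$$[Y]_q=L_\vartheta^{-1}E_b\Big\{Y^{(S_{q-1},S_q)}\prod_{q'\ne q}P_{q'}^{(S_{q'-1},S_{q'})}\Big\},$$
with $[Y]_0=[Y]_{Q+1}=0$. Define $V_q=(V_{q1},V_{q2})^{\mathsf T}$ and $k(t)$ by
$$V_{qj}=[w_jP_qE_j]_q-[w_jE_jP_{q+1}]_{q+1},$$
$$k(t)=\sum_{q=1}^Q1(\tau_{q-1}<t\le\tau_q)\,\big[w_1w_2P(\tau_{q-1},t)(E_1E_2-E_2E_1)P(t,\tau_q)\big]_q .$$
Let $U=\partial\ell_\vartheta/\partial\theta$. These quantities are evaluated at $\vartheta_0$ unless another argument is shown.

The usual score in the direction $(\dot\theta,\dot H)$ is
$$\mathcal S(\dot\theta,\dot H)=U^{\mathsf T}\dot\theta+\sum_{q=0}^QV_q^{\mathsf T}\dot H(\tau_q)+\int_0^\tau k\,(\dot H_1h_2-\dot H_2h_1)\,dt .$$
Here $\dot H(0)=0$ and $\|\dot H\|^2=\int|\dot H|^2dt+|\dot H(\tau)|^2<\infty$.

The function $k(t)$ is the score for diverting subjects who leave state 1 at time $t$ directly to state 3. Put $\mathcal Ka=\int k(t)a(t)\,dt$. For $0<t<\tau$, define the local information $W(t)$ and its rescaling $G(t)$ by
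$$W(t)\,dt=\mathbb P_0\sum_qV_qV_q^{\mathsf T}1(\tau_q\in dt),\qquad G_{ij}(t)=h_i(t)h_j(t)W_{ij}(t).$$

### 4.2. A planar variational problem

After rescaling, the estimation error is a path in the plane whose coordinates may rise arbitrarily fast but fall at most at unit speed. A displacement $v$ therefore takes time at least $F(v)=\max(-v_1,-v_2,0)$. For a positive definite matrix $G$, let $q(x)=x^{\mathsf T}Gx/2$ and
$$\Lambda(G)=\sup_\Gamma\frac{\oint_\Gamma x_1\,dx_2-\oint_\Gamma q(x)F(dx)}{\oint_\Gamma F(dx)}. \tag{3}$$
The supremum is over oriented rectifiable Jordan curves. The ratio is enclosed area minus quadratic loss, per unit time.

**Proposition 1.** *The function $\Lambda$ is positive, finite and continuous. Suppose that*
$$0\le-G_{12}<\min(G_{11},G_{22}). \tag{4}$$
*Then exactly one curve attains (3). It is the counterclockwise boundary of the polygon*
$$\Omega=\{x:\ x_1\le X,\ \ x_2\ge-Y,\ \ x_1-x_2\ge X+Y-p,\ \ (Gx)_1\ge-1,\ \ (Gx)_2\le1\}.$$
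*Its sides on the first three lines have positive length. The triple $(X,Y,p)$ is the unique maximizer over $\mathbb R^2\times(0,\infty)$ of the concave function*
$$\Psi(X,Y,p)=X+Y-\frac p2-\int_0^1\min\big\{q(x)+x_1-x_2:\ x_1\ge X-pv,\ x_2\le-Y+p(1-v)\big\}\,dv,$$
*and $\Lambda(G)=\max\Psi$.*

Traversing $\partial\Omega$ with the clock $du=F(dx)$ defines a $p$-periodic function $x_G(u)$. The bottom and right sides take no time. Thus both nondecreasing functions $x_{G,j}(u)+u$ jump once per period, at the same instant. Both are constant while $x_G$ runs along the diagonal side.

For example, if $G=I$, then $X=Y=5/3$, $p=32/9$ and $\Lambda=7/9$. Each function then makes three quarters of its increase by jumping and is constant for three quarters of the time.

### 4.3. Main results

Put $\kappa(t)=2h_1(t)^2h_2(t)^2\Lambda\{G(t)\}$. Let $(\bar\theta,\bar H,\bar a)$ be the unique minimizer of the ridge criterion
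$$\mathcal J(\dot\theta,\dot H,a)=\mathbb P_0\{\psi-\mathcal S(\dot\theta,\dot H)-\mathcal Ka\}^2+\int_0^\tau\frac{a(t)^2}{\kappa(t)}\,dt. \tag{5}$$
Define
$$\mu(t)=\mathbb P_0\big[\{\psi-\mathcal S(\bar\theta,\bar H)-\mathcal K\bar a\}\,k(t)\big].$$
This function is continuous on $(0,\tau)$, and the normal equations give $\bar a=\kappa\mu$.

**Theorem 1.** *Under Conditions 1–4, if $\delta=\delta_n\to0$, then*
$$|\hat\theta-\theta_0|+\|\hat H-H_0\|=O_p(\delta+n^{-1/3}).$$
*If also $n\delta^3\to\infty$, then, in probability, $(\hat\theta-\theta_0)/\delta\to\bar\theta$, the function $R_n=(\hat H-H_0)/\delta-\bar H$ tends weakly to zero in $L_2$, and*
$$\int_0^\tau R_n^{\mathsf T}WR_n\,dt\to\int_0^\tau\kappa\mu^2\,dt .$$

The classical bias formula minimizes (5) with $a$ fixed at zero. The estimator behaves as though the model also contained a state-skipping transition with a ridge penalty. It produces that transition by oscillating, and the penalty is the cost of the oscillation. The next theorem gives the shape of the oscillation.

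**Theorem 2.** *Assume Conditions 1–4, $\delta\to0$ and $n\delta^3\to\infty$. Let $I$ be an interval on which $\mu\ne0$ and both entries of $Wh$ are positive. Then $G(t)$ satisfies (4) on $I$. Let $T$ be uniform on $I$ and independent of the data, and put $s=h_1h_2\mu$. Jointly with $T$, and jointly in $j=1,2$,*
$$\frac{(\hat H_j-H_{0j})(T+\delta u)}{\delta}\ \overset d\longrightarrow\ \bar H_j(T)+s(T)h_j(T)\,x_{G(T),j}\Big(\xi\,p(T)+\frac u{s(T)}\Big).$$
*Here $p(t)$ is the period of $x_{G(t)}$, and $\xi$ is uniform on $(0,1)$ and independent of $T$. The convergence holds in $L_{2,\mathrm{loc}}(\mathbb R)$ and for finite-dimensional distributions.*

Near time $t$, the fitted curves therefore repeat with period $\delta|s(t)|p(t)$. Each period contains a burst of both transitions and a pause in both. Sampling noise does not appear in the shape of this pattern.

A fixed truncation corresponds to fixed $\delta$. The next theorem covers this case and needs no dominance condition.

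**Theorem 3.** *Assume Conditions 1–4. Let $I\subset(0,\tau)$ be a compact interval on which $\mu\neq0$. There is $\delta_0>0$ such that the following holds for each fixed $\delta\in(0,\delta_0)$. Almost surely, every pointwise limit $H^\infty$ of a subsequence of $\hat H$ satisfies*
$$\frac{dH_1^\infty}{dt}\cdot\frac{dH_2^\infty}{dt}=0\quad\text{almost everywhere on }I.$$
*The same holds for the limits of every maximizing sequence of $\mathbb P_\delta\ell_\vartheta$. In particular, there is no pseudo-true parameter with positive intensities.*

These effects require $\mu\not\equiv0$. The last theorem shows that this is the usual situation.

**Theorem 4.** *Assume Conditions 1–3.*

*(a) The continuous mean-zero directions $\psi$ for which $\mu\equiv0$ form a proper closed subspace.*

*(b) Let $S_0$ be independent of $Z$ and the visit times, with $\pi=\mathrm{pr}(S_0=2)$. Let $H_0=\rho H^\circ$ for a fixed shape $H^\circ$, and hold everything else fixed. There is a closed Lebesgue-null set of pairs $(\pi,\rho)\in(0,1)\times(0,\infty)$ outside which the following holds. The truncation direction (2) has $\mu\not\equiv0$ for every $C$ outside a proper subspace of the symmetric matrices.*

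*(c) In the setting of (b), for each $\pi$ and all small $\rho$, both entries of $W(t)h(t)$ are positive for all $t$.*

## 5. Discussion

Bursts and pauses in fitted intensities can be created by the estimator, and a larger sample need not remove them. The cause is that the two transition generators do not commute. Condition 4 is not specific to imaging, so the results cover other small departures from the model as well.

The results do not contradict the upper bound of Qi et al. (2026), which lets the number of scores grow. They show that, in our design, the pseudo-true parameter of a truncated model typically lacks the smoothness assumed of the true one. The cumulative intensities remain accurate to order $\delta+n^{-1/3}$. What is lost is the intensities themselves, and risks over horizons of order $\delta$.

Our proofs use delayed entry to obtain information near time zero. They do not cover a cohort in which everyone enters at zero. We also leave open larger transition graphs, the critical range $\delta\asymp n^{-1/3}$, the pattern when (4) fails, and the sampling distribution of $\hat\theta$ at fixed $\delta$. We have not measured the size of the effect in simulated or real data.

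---

# Supplementary Material

## S.1. Conditions

Let $\nu$ be Lebesgue measure on $[0,\tau]$ plus unit masses at $0$ and $\tau$. Call a function of an observation *continuous* if it is uniformly continuous in $Z$ and the visit times once $Q$, the states, and the indicators of $\tau_0=0$ and $\tau_Q=\tau$ are fixed.

**Condition 1.** The value $\theta_0$ is interior to a compact parameter set on which $\sigma^2>0$. Alternatively, $\sigma^2\ge0$ is known and is deleted from $\theta$. Each $h_j$ is continuous and positive on $[0,\tau]$, and $H_{0j}(\tau)<B$.

**Condition 2.** The vector $Z$, if present, is bounded and has a nonsingular covariance matrix.

**Condition 3.** Under $\mathbb P_0$, the design $(Z,Q,\tau_0,\dots,\tau_Q,S_0)$ is independent of $b$. Given the design and $b$, the later states follow the transition matrices $P_q$. In addition:

- $Q\ge1$ is bounded and $S_0\in\{1,2\}$.
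- All visits lie in $[0,\tau]$, and $\tau_q-\tau_{q-1}\ge\eta$ for some $\eta\in(0,\tau/2)$.
- On this set, the design has a continuous density given $Z$, with respect to $\nu^{Q+1}$ and counting measure.
- For some $\eta'>\eta$, the density of $(\tau_0,\tau_1,S_0)$ given $Z$ is bounded away from zero on $\mathcal B\times\{1,2\}$, where $\mathcal B=\{(s,t):\eta\le t-s\le\eta'\}$.

**Condition 4.** In (1), each $\psi_\delta$ is continuous and $\psi_\delta\to\psi$ uniformly.

## S.2. Lemmas

Write $e=H-H_0$, $d(\vartheta)=|\theta-\theta_0|+\|e\|$, $L_0=L_{\vartheta_0}$ and $\ell_0=\ell_{\vartheta_0}$. Put $|y|_W^2=y^{\mathsf T}Wy$ and
$$A_e(t)=\frac12\int_0^t(e_1\,de_2-e_2\,de_1).$$
Norms and inner products of functions of an observation are taken in $L_2(\mathbb P_0)$. The set $\mathcal N$ is a sufficiently small neighborhood of $\vartheta_0$ for the distance $|\theta-\theta'|+\|H-H'\|_\infty$. The symbol $\lesssim$ means inequality up to a constant.

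**Lemma 1.** *On $\mathcal N$, $\|e\|_\infty\lesssim\|e\|^{2/3}$. Also $\int|e|^i\,d(H_1+H_2)\lesssim\|e\|^i$ for $i=1,2$.*

*Proof.* Use the maximum norm on $\mathbb R^2$, and let $c_0=\max_j\|h_j\|_\infty$. If $e_j(t)>y>0$, monotonicity of $H_j$ gives $e_j>y/2$ on $[t,t+y/(2c_0)]\cap[0,\tau]$. If $e_j(t)<-y$, the corresponding bound holds to the left of $t$. Since $e(0)=0$, we get $\|e\|_\infty^3\lesssim\int|e|^2dt+|e(\tau)|^3$. This proves the first claim.

For $y<\|e\|_\infty$, partition $[0,\tau]$ into equal cells of length between $y/(8c_0)$ and $y/(4c_0)$. Within one cell, the set $D_y=\{y<|e|\le2y\}$ has $dH_j$-mass $O(y)$. Unless it is an end cell, a cell that meets $D_y$ has a neighbor on which $|e|>y/2$. Hence
$$\int_{D_y}dH_j\lesssim\mathrm{Leb}\{|e|>y/2\}+y.$$
Multiply by $y^i$ and sum over dyadic $y$. This gives $\int|e|^idH_j\lesssim\int|e|^idt+\|e\|_\infty^{i+1}\lesssim\|e\|^i$. ∎

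**Lemma 2.** *On $\mathcal N$, $L_\vartheta$ is bounded away from zero on feasible histories. The functions $\ell_\vartheta$, $V_q(\vartheta)$ and $k(t;\vartheta)$ are bounded, and Lipschitz for the distance defining $\mathcal N$. For $\vartheta_x=(\theta,H^x)$ with $H^x=H+x\Delta$,*
$$\frac{d}{dx}\ell_{\vartheta_x}=\sum_qV_q(\vartheta_x)^{\mathsf T}\Delta(\tau_q)+\int k(t;\vartheta_x)(\Delta_1\,dH_2^x-\Delta_2\,dH_1^x). \tag{S1}$$
*Moreover,*
$$\Big\|\ell_\vartheta-\ell_0-\mathcal S(\theta-\theta_0,e)-\int k\,dA_e\Big\|\lesssim d(\vartheta)^{5/3}. \tag{S2}$$
*The class of all $L_\vartheta$ has $L_2$ bracketing entropy $O(1/\epsilon)$ at radius $\epsilon$.*

*Proof.* Put $D=\sum_jw_jE_j\Delta_j$ and $N=\sum_jw_jE_jH^x_j$. By Duhamel's formula, the derivative of $P(s,t)$ in $x$ is $\int_s^tP(s,v)\,dD(v)\,P(v,t)$. Integration by parts turns this into
$$P(s,t)D(t)-D(s)P(s,t)+\int_s^tP(s,v)(D\,dN-dN\,D)P(v,t).$$
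This proves (S1).

Transition matrices are stochastic. The last formula therefore shows that $P(s,t)$ is Lipschitz in $H$ for the supremum norm, with a constant polynomial in $w$. A change in $\theta$ rescales $w$, and $w$ has all moments. Separation of the visits bounds $L_0$ below. The boundedness and Lipschitz claims follow.

For (S2), first expand the smooth function $\theta\mapsto\ell_{(\theta,H_0)}$. Then integrate (S1) from $H_0$ to $H$, replacing $V_q$ and $k$ by their values at $\vartheta_0$. By Lemma 1, the error is at most a constant times $d^{2/3}\{d+\sum_q|e(\tau_q)|\}$.

For the entropy, write $H=g\circ\varphi$, where $\varphi=H_1+H_2$ and the coordinates of $g$ are nondecreasing and 1-Lipschitz. The matrix $P(s,t)$ is the transition matrix of $g$ from $\varphi(s)$ to $\varphi(t)$. Thus
$$|L_\vartheta-L_{\vartheta'}|\lesssim|\theta-\theta'|+\|g-g'\|_\infty+\sum_q|\varphi(\tau_q)-\varphi'(\tau_q)|.$$
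Bounded Lipschitz functions have supremum-norm entropy $O(1/\epsilon)$. Bounded monotone functions have bracketing entropy of the same order (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.7.5). ∎

**Lemma 3.** *Let $\mathcal R=(Z,\tau_0,\tau_1,S_0,1\{S_1=S_0\})$.*

*(a) Write $\dot\theta=(\dot\gamma_1,\dot\gamma_2,\dot v)$. For $j=1,2$,*
$$|\dot\gamma_j|^2+\dot v^2+\|\dot H_j\|^2\lesssim\mathbb P_0\big[E\{\mathcal S(\dot\theta,\dot H)\mid\mathcal R\}^2\,1(S_0=j)\big].$$

*(b) If $\mathbb P_0\log\{(L_\vartheta+L_0)/(2L_0)\}\to0$ along a sequence, then $\theta\to\theta_0$ and $\|e\|_\infty\to0$.*

*Proof.* We first note that, for every $y$ with $y(0)=0$,
$$\int y^2d\nu\lesssim\iint_{\mathcal B}\{y(t)-y(s)\}^2d\nu(s)\,d\nu(t). \tag{S3}$$
To see this, partition $[0,\tau]$ into short intervals and the two atoms. Join two pieces if their product lies in $\mathcal B$. The resulting finite graph is connected because $\tau>2\eta$. The triangle inequality along paths from the atom at zero gives (S3).

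The probability of staying in state $j$ from $s$ to $t$ is $\Phi_\sigma(x)$, where
$$\Phi_\sigma(x)=E\exp(-xe^b),\qquad x=e^{\gamma_j^{\mathsf T}z}\{H_j(t)-H_j(s)\}.$$

(a) Divide the derivative of this probability by $\Phi_\sigma'(x)$. The result is $y_z(t)-y_z(s)+\dot v\chi(x)/2$, where
$$y_z=e^{\gamma_{0j}^{\mathsf T}z}(\dot H_j+\dot\gamma_j^{\mathsf T}z\,H_{0j}),\qquad \chi(x)=x+x^2\Phi_\sigma''(x)/\Phi_\sigma'(x).$$
The function $\chi$ is analytic on $(0,\infty)$, and $\chi(x)-x\sim-cx^2$ at zero with $c>0$. It is therefore affine on no interval. Hence, on a rectangle inside $\mathcal B$, $\chi(x)$ has positive $L_2$ distance from the functions of the form $f_1(s)+f_2(t)$. By continuity, this distance is bounded below uniformly in $z$.

This bounds $|\dot v|$. Inequality (S3) then bounds $E\|y_Z\|^2$, and Condition 2 separates $\dot\gamma_j$ from $\dot H_j$.

(b) By Pinsker's inequality the laws converge in total variation. By Helly's theorem, pass to a pointwise limit $(\theta',H')$. Its staying probabilities agree with the true ones almost everywhere on $\mathcal B$.

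Put $f=\Phi_{\sigma'}^{-1}\circ\Phi_{\sigma_0}$. Then $f(x)$ is additive in $(s,t)$, so $f$ is affine on an interval. It is analytic and $f(0+)=0$, so it is linear. The two lognormal laws thus differ only by scale, which forces $\sigma'=\sigma_0$ and $f(x)=x$. Now (S3) and Condition 2 give $(\theta',H')=\vartheta_0$. Monotone functions that converge to a continuous limit converge uniformly. ∎

We record three consequences. First, $\mathcal S$ is bounded above and below as an operator, so (5) has a unique minimizer.

Second, the terms of $\|\mathcal S(0,y)\|^2$ that involve two distinct visits, an endpoint or the integral against $k$ are compact quadratic forms in $y$. Hence
$$\|\mathcal S(0,y_n)\|^2=\int|y_n|_W^2\,dt+o(1)\quad\text{whenever }y_n\to0\text{ weakly in }L_2(\nu). \tag{S4}$$

Third, $W$ is continuous apart from possible jumps at $\eta$ and $\tau-\eta$, where we take right limits. Applying (S4) and Lemma 3(a) to oscillating $y_n$ shows that $W$ is uniformly positive definite.

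## S.3. Proof of Proposition 1

We use the following theorem (Bonicatto and Gusev, 2022). For a closed curve $\Gamma$, let $J_\Gamma$ be the vector measure $f\mapsto\oint_\Gamma f\cdot dx$. Every finite divergence-free vector measure $J$ on $\mathbb R^2$ has a decomposition
$$J=\int J_\Gamma\,\lambda(d\Gamma),\qquad |J|=\int|J_\Gamma|\,\lambda(d\Gamma), \tag{S5}$$
where $\lambda$ is a $\sigma$-finite measure on oriented rectifiable Jordan curves. The second identity excludes cancellation, so $F(J)=\int F(J_\Gamma)\,\lambda(d\Gamma)$ as well.

*Step 1: the constant.* Let $D$ be the larger of the two coordinate ranges of a Jordan curve. Its area is at most $D^2$. One coordinate descends through an interval of length $D$, so $\oint F\ge D$ and $\oint qF\ge cD^3$. Thus $\Lambda<\infty$.

The triangle with vertices $(-\epsilon,-\epsilon)$, $(\epsilon,-\epsilon)$ and $(\epsilon,\epsilon)$ shows that $\Lambda>0$. The function $\Lambda$ decreases in $G$ and satisfies $\Lambda(cG)=\Lambda(G)/c$, so it is continuous.

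Put $\omega=q+\Lambda$ and $\mathcal A(\Gamma)=\oint\omega F-\oint x_1dx_2$. By definition $\mathcal A\ge0$ on Jordan curves. By (S5) and subadditivity of $F$, also $\mathcal A\ge0$ on all closed rectifiable curves.

*Step 2: existence.* Nearly optimal Jordan curves satisfy
$$\oint qF+\frac\Lambda2\oint F\le\text{area}\le D^2 .$$
So $D$ is bounded above and below. The positions of the curves are bounded, and so are their lengths, which are at most $4\oint F$. By the Arzelà–Ascoli theorem and lower semicontinuity, there is a closed curve with positive area and $\mathcal A\le0$. Its decomposition (S5) contains a Jordan curve with $\mathcal A=0$.

*Step 3: an optimal curve lies in a wedge.* Assume (4). Let $\Gamma$ be any Jordan curve with $\mathcal A(\Gamma)=0$, and let $\Omega$ be its interior. The orientation must be counterclockwise.

Let $\Pi$ be vertical projection onto the half-plane $(Gx)_2\le1$, and let $\Omega^+$ be the part of $\Omega$ outside this half-plane. The boundary line has slope in $[0,1)$. Above the line, therefore, $F(d\Pi x)=(-dx_1)_+\le F(dx)$. The function $f=\omega-\omega\circ\Pi$ is nonnegative. Green's theorem gives
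$$0\ge\mathcal A(\Gamma)-\mathcal A(\Pi\Gamma)\ge-\oint_\Gamma f\,dx_1-|\Omega^+|=\int_{\Omega^+}\{(Gx)_2-1\}\,dx .$$
So $\Omega^+$ is empty. Horizontal projection shows in the same way that $(Gx)_1\ge-1$ on $\Omega$. Let $\mathcal W$ be the wedge defined by these two inequalities.

*Step 4: it is a polygon.* On $\Gamma$, define $X=\max x_1$, $-Y=\min x_2$ and $X+Y-p=\min(x_1-x_2)$. Let $\Omega'\supset\Omega$ be the polygon of Proposition 1 with these parameters.

Choose contact points of $\Gamma$ with the right, diagonal and bottom supporting lines. They split both $\Gamma$ and $\partial\Omega'$ into three arcs. On the three arcs of $\partial\Omega'$, taken counterclockwise from the right contact, $F(dx)$ equals $-dx_1$, $-dx_2$ and $0$. On the arcs of $\Gamma$, it is at least these quantities.

Let $R_1,R_2,R_3$ be the parts of $\Omega'\setminus\Omega$ between corresponding arcs. Green's theorem gives
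$$0\ge\mathcal A(\Gamma)-\mathcal A(\partial\Omega')\ge\int_{R_1}\{1-(Gx)_2\}\,dx+\int_{R_2}\{1+(Gx)_1\}\,dx+|R_3| .$$
The integrands are positive inside $\mathcal W$, so $\Gamma=\partial\Omega'$.

The bottom and right sides have positive length, because neither coordinate increases on any other side. The total time is $\oint F=p$. Suppose that the diagonal side were a single point. Moving its line inward by $\epsilon$ would shorten the time by $\epsilon$ and remove area $O(\epsilon^2)$. Since $\omega>0$, this would make $\mathcal A$ negative. So the diagonal side also has positive length.

*Step 5: uniqueness.* Traverse a polygon of this form with $du=F(dx)$, starting at the top of the right side. At time $u=pv$, the point $x(u)$ satisfies the Karush–Kuhn–Tucker conditions for the minimum in $\Psi$.

The quantity $x_2+u$ increases only while $x_1+u$ is constant. During that part of the cycle, $x_1-x_2$ falls from $X+Y$ to $X+Y-p$. Hence
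$$\oint x_1dx_2+\int_0^p(x_1-x_2)\,du=\oint(x_1-x_2)\,d(x_2+u)=p(X+Y-p/2).$$
The ratio in (3) therefore equals $\Psi(X,Y,p)$.

The function $\Psi$ is concave, since the inner minimum is convex in its constraints. By Step 4, all parameters near those of an optimal polygon define polygons of the same form. An optimal polygon thus maximizes $\Psi$ locally, and hence globally.

By strict convexity of $q$, two maximizers of $\Psi$ have the same inner minimizer for almost every $v$. On the diagonal side, that minimizer is $(X-pv,-Y+p(1-v))$. This determines $(X,Y,p)$. ∎

## S.4. The population problem

**Lemma 4.** *Let $m_0$ be a probability measure and $m_1,m_2$ finite measures on $\mathbb R^2$, all with finite second moments. If $J=(m_1-m_0,\,m_2-m_0)$ is divergence-free, then*
$$\int x_1\,dJ_2-\int q\,dm_0\le\Lambda .$$
*Under (4), equality implies $J=J_{\partial\Omega}/p$ and $m_0=F(J)$.*

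*Proof.* We have $m_0\ge F(J)$. By (S5),
$$\int\omega\,dm_0-\int x_1dJ_2\ge\int\mathcal A(\Gamma)\,\lambda(d\Gamma)\ge0 .$$
Equality forces $m_0=F(J)$ and $\mathcal A(\Gamma)=0$ for almost every $\Gamma$. Now apply Proposition 1. ∎

**Lemma 5.** *Let $\delta\to0$ and $d(\vartheta_\delta)=O(\delta)$, and put $r_\delta=(\ell_{\vartheta_\delta}-\ell_0)/\delta$. Along a subsequence there are $\dot\theta$, $\dot H$ and $a\in L_2$ such that:*

1. *$(\theta-\theta_0)/\delta\to\dot\theta$, $e/\delta\to\dot H$ weakly in $L_2(\nu)$, and $A_e(t)/\delta\to\int_0^ta$ for all $t$.*
2. *$r_\delta\to r=\mathcal S(\dot\theta,\dot H)+\mathcal Ka$ weakly.*
3. *$\|r_\delta\|^2\to\|r\|^2+\mathcal D$, where $\mathcal D=\lim\int|e/\delta-\dot H|_W^2dt\ge\int a^2/\kappa\,dt$.*

*Proof.* Push the measures $dt$, $dH_1$ and $dH_2$ forward under $t\mapsto(t,e(t)/\delta)$. By Lemma 1 their second moments are bounded. Along a subsequence they converge weakly, together with first moments, to measures $m_0,m_1,m_2$ on $[0,\tau]\times\mathbb R^2$.

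The time marginals of the limits are $dt$, $h_1dt$ and $h_2dt$. We can therefore write $m_j=dt\otimes m_{j,t}$. The weak limit $\dot H(t)$ is the mean of $m_{0,t}$. Put $J_{j,t}=m_{j,t}-h_j(t)m_{0,t}$.

Let $f(t,y)$ be smooth with compact support. The chain rule applied to $\delta f\{t,e(t)/\delta\}$ gives
$$\sum_j\int\partial_{y_j}f(t,e/\delta)\,de_j=O(\delta).$$
Thus $J_t=(J_{1,t},J_{2,t})$ is divergence-free for almost every $t$. Convergence of first moments gives $A_e(t)/\delta\to\int_0^ta$, where
$$a(t)=\frac12\int(y_1\,dJ_{2,t}-y_2\,dJ_{1,t})=\int y_1\,dJ_{2,t}.$$

Fix $t$ and $s\ne0$, and change variables to $x_j=\{y_j-\dot H_j(t)\}/(sh_j)$. Lemma 4, applied to the images of $m_{0,t}$ and $m_{j,t}/h_j$, yields
$$\frac{s\,a(t)}{h_1h_2}-\frac12\int|y-\dot H(t)|_W^2\,dm_{0,t}\le s^2\Lambda\{G(t)\}. \tag{S6}$$
Optimizing over $s$ gives $\int|y-\dot H|_W^2dm_{0,t}\ge a^2/\kappa$. By lower semicontinuity, $\mathcal D\ge\int a^2/\kappa\,dt$.

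The function $k$ has uniformly bounded variation in $t$. Integration by parts therefore shows that $\delta^{-1}\int k\,dA_e\to\mathcal Ka$ boundedly. The remaining claims follow from (S2) and (S4). ∎

Lemma 5 implies that
$$\|\ell_\vartheta-\ell_0\|\asymp d(\vartheta)\quad\text{on }\mathcal N. \tag{S7}$$
The upper bound follows from (S2) and Lemma 1. If the lower bound failed on every neighborhood, we could apply Lemma 5 with $\delta=d(\vartheta)$ to a sequence with $\|r_\delta\|\to0$. Then $\mathcal D=0$, so $a=0$ and $e/\delta$ converges strongly. Also $\mathcal S(\dot\theta,\dot H)=0$, while $|\dot\theta|+\|\dot H\|=1$. This contradicts Lemma 3(a).

Since $\mathbb P_0\exp(\ell_\vartheta-\ell_0)=1$, Taylor expansion and (S7) give, for constants $c_1,c_2>0$,
$$\mathbb P_\delta(\ell_\vartheta-\ell_0)\le-c_1d(\vartheta)^2+c_2\delta\,d(\vartheta)\quad\text{on }\mathcal N. \tag{S8}$$
Along the subsequence in Lemma 5, the same expansion gives
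$$\delta^{-2}\,\mathbb P_\delta(\ell_{\vartheta_\delta}-\ell_0)\to\tfrac12\big(\|\psi\|^2-\|\psi-r\|^2-\mathcal D\big). \tag{S9}$$

Put $M=(\|\psi\|^2-\min\mathcal J)/2\ge0$. Call a sequence $\vartheta_\delta\in\mathcal N$ *asymptotically optimal* if the left side of (S9) has lower limit at least $M$.

**Lemma 6.** *(a) For each $\epsilon>0$ there are $\vartheta_\delta$, with $d(\vartheta_\delta)=O(\delta)$ and uniformly Lipschitz $H$, for which the limit in (S9) is at least $M-\epsilon$.*

*(b) Every asymptotically optimal sequence has $d(\vartheta_\delta)=O(\delta)$. Its limits in Lemma 5 are $(\bar\theta,\bar H,\bar a)$, and $\mathcal D=\int\kappa\mu^2dt$. Equality holds in (S6) with $s=h_1h_2\mu$ for almost every $t$.*

*Proof.* (a) Approximate $\bar H$ in $L_2(\nu)$ by a smooth $\tilde H$ with $\tilde H(0)=0$. Partition $[0,\tau]$ into intervals on which $h$, $W$ and $\bar a$ are nearly constant.

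On one such interval $I$, take a nearly optimal curve in (3). Traverse it with the clock $du=F(dx)+\epsilon'|dx|$ and subtract its time average. Centering preserves the area and does not increase the loss. We obtain a Lipschitz periodic function $x$ with mean zero and $x_j'\ge-1/(1+\epsilon')$.

Let $\alpha$ and $\beta$ be its area and its loss $\int q\,du$, both per unit time. Then $\alpha-\beta$ is as close to $\Lambda$ as we wish, and $\alpha^2\ge4\beta(\alpha-\beta)$.

Let $h_j^I=\min_Ih_j$, and let $s=\bar a/(h_1^Ih_2^I\alpha)$ with $\bar a$ evaluated at a point of $I$. Let $\chi$ be a smooth cutoff supported in $I$, with $0\le\chi\le1$ and $\chi=1$ on most of $I$. Set $\theta=\theta_0+\delta\bar\theta$ and, on $I$,
$$e_j(t)=\delta\tilde H_j(t)+\delta\chi(t)\,s\,h_j^I\,x_j\{t/(\delta s)\},$$
omitting the last term if $s=0$.

For small $\delta$, $H_0+e$ is nondecreasing and uniformly Lipschitz. The weak limit of $e/\delta$ is $\tilde H$. Up to arbitrarily small errors, the area density $a$ equals $\bar a$, and the density of $\mathcal D$ is
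$$2s^2\beta\le\frac{\bar a^2}{2h_1^2h_2^2\Lambda}=\frac{\bar a^2}{\kappa}.$$
Now (S9) proves (a).

(b) Inequality (S8) gives $d=O(\delta)$. By Lemma 5, the limit in (S9) is at most $\{\|\psi\|^2-\mathcal J(\dot\theta,\dot H,a)\}/2$, which is at most $M$. Hence all these inequalities are equalities. The minimizer of $\mathcal J$ is unique and $\bar a=\kappa\mu$, so the claims follow. ∎

## S.5. Proof of Theorem 1

*Step 1: consistency.* The largest gap between pooled visit times is $O_p(\log n/n)$. By Lemma 2, replacing a uniformly Lipschitz competitor in $\mathcal N$ by its interpolant changes $\mathbb P_n\ell$ by $O_p(\log n/n)$.

Concavity of the logarithm now gives $\mathbb P_n\log\{(L_{\hat\vartheta}+L_0)/(2L_0)\}\ge-o_p(1)$. These functions are uniformly bounded and obey a uniform law of large numbers, by Lemma 2. Their means under $\mathbb P_\delta$ and $\mathbb P_0$ differ by $O(\delta)$. Lemma 3(b) shows that $\hat\vartheta\in\mathcal N$ with probability tending to one.

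*Step 2: rate.* Apply the bracketing maximal inequality for bounded classes (van der Vaart and Wellner, 1996, Lemma 3.4.2). Together with Lemma 2 and (S7), it gives
$$E\sup_{\vartheta\in\mathcal N,\ d(\vartheta)\le x}\big|(\mathbb P_n-\mathbb P_\delta)(\ell_\vartheta-\ell_0)\big|\lesssim(x/n)^{1/2}+(nx)^{-1}. \tag{S10}$$
Use (S8), (S10) and Markov's inequality on the shells $x/2<d\le x$, with $x=2^i(\delta+n^{-1/3})$. Summing over large $i$ gives $d(\hat\vartheta)=O_p(\delta+n^{-1/3})$.

*Step 3: limit.* If $n\delta^3\to\infty$, the right side of (S10) is $o(\delta^2)$ when $x$ is any fixed multiple of $\delta$. Comparison with the sequences in Lemma 6(a) gives
$$\delta^{-2}\,\mathbb P_\delta(\ell_{\hat\vartheta}-\ell_0)\ge M-o_p(1).$$
Every subsequence therefore has a further subsequence along which $\hat\vartheta$ is almost surely asymptotically optimal. Lemma 6(b) completes the proof. ∎

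*Estimated scores.* Differentiating (S1) in $z$ shows that
$$|\partial_z(\ell_\vartheta-\ell_0)|\lesssim d(\vartheta)+\sum_q|e(\tau_q)|.$$
The empirical mean of the right side is at most a constant times $d(\vartheta)+O_p(n^{-1/2})$, uniformly on $\mathcal N$. Using $\hat Z_i$ therefore changes $\mathbb P_n(\ell_\vartheta-\ell_0)$ by $O_p(n^{-1/2})\{d(\vartheta)+n^{-1/2}\}$. This is negligible in Steps 2 and 3. Step 1 and Theorem 3 need only $\max_i|\hat Z_i-Z_i|\to0$.

## S.6. Proof of Theorem 2

From the definitions, $V_{q2}=0$ if $S_q=1$, and $V_{q1}=0$ if $S_q=3$. If $S_q=2$, then $V_{q1}=0$ for $q=0$, and $V_{q1}\ge0\ge V_{q2}$ for $q>0$. Hence $W_{12}\le0$, and positivity of $Wh$ is equivalent to (4).

By Step 3 of Section S.5, it suffices to treat a deterministic asymptotically optimal sequence. Put
$$g(u)=\{H(T+\delta u)-H_0(T)\}/\delta .$$
Then $g(0)$ has a bounded second moment. The increments of $g$ over bounded intervals have bounded means. Parametrize the monotone curves $(u,g(u))$ by arc length from $u=0$. They are tight jointly with $T$, and in every limit $u$ ranges over all of $\mathbb R$.

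Take such a limit, and put $y=g-h(T)u$. For bounded continuous $f\ge0$, Fubini's theorem and passage to the limit give
$$E\int_{|u|<R}f(T,y)\,dg_j\le\frac{2R}{|I|}\int f\,dm_j ,$$
with $m_j$ as in the proof of Lemma 5. The same holds for $du$ and $m_0$. So, almost surely, $du$, $dg_1$ and $dg_2$ are carried by the sets that carry $m_{0,T}$, $m_{1,T}$ and $m_{2,T}$.

Use the coordinates $x_j=\{y_j-\bar H_j(T)\}/(sh_j)$ and the time $u/s$. Lemmas 4 and 6(b) identify the three measures. They live on the open sides of $\partial\Omega$, as follows.

| Side | Quantities that may vary |
|---|---|
| bottom | $g_1$ |
| right | $g_2$ |
| $(Gx)_2=1$ | $u,\ g_2$ |
| diagonal | $u$ |
| $(Gx)_1=-1$ | $u,\ g_1$ |

The limit path therefore stays on $\partial\Omega$ and spends no arc length at a vertex. On each side, the table and the requirement to stay on that side force counterclockwise motion with clock $F(dx)$. So the path is a time shift of $x_{G(T)}$.

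Given $T$, the limit law of $y$ is invariant under shifts in $u$, because $T$ is uniform. The phase is therefore uniform. Convergence of monotone curves implies convergence in $L_{2,\mathrm{loc}}$ and at continuity points. Each fixed $u$ is almost surely a continuity point. ∎

## S.7. Proof of Theorem 3

*Step 1: the mean of $k$ stays away from zero.* The rows of $E_1E_2-E_2E_1$ sum to zero, so $k(t;\vartheta)$ has mean zero under $\vartheta$. Hence
$$\delta^{-1}\mathbb P_\delta k(t;\vartheta)=\mathbb P_0\Big[\Big\{\psi_\delta-\frac{L_\vartheta/L_0-1}{\delta}\Big\}k(t;\vartheta)\Big].$$
Along an asymptotically optimal sequence, the expression in braces converges weakly to $\psi-\mathcal S(\bar\theta,\bar H)-\mathcal K\bar a$. Also $k(t;\vartheta)\to k(t)$ uniformly, and $\{k(t):t\in I\}$ is compact in $L_2(\mathbb P_0)$. The display therefore converges to $\mu(t)$, uniformly on $I$.

By Lemma 6, there is thus $\delta_0>0$ with the following property. If $\delta<\delta_0$ and $\vartheta\in\mathcal N$ is within $\delta^3$ of maximizing $\mathbb P_\delta\ell$ over $\mathcal N$, then $\vartheta$ lies in the neighborhood of half the radius, and
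$$\mu(t)\,\mathbb P_\delta k(t;\vartheta)\ge\delta\mu(t)^2/2\qquad(t\in I). \tag{S11}$$

*Step 2: the estimator is a maximizing sequence.* Fix $\delta<\delta_0$, reducing $\delta_0$ if necessary. The argument in Step 1 of Section S.5 shows that, almost surely, $\hat\vartheta$ eventually lies in $\mathcal N$. It shows the same for any maximizing sequence of $\mathbb P_\delta\ell$.

The interpolants of any continuous competitor converge uniformly. By the uniform strong law, $\hat\vartheta$ is therefore almost surely a maximizing sequence.

*Step 3: a small loop improves the fit.* Let $\vartheta^i=(\theta^i,H^i)$ be a maximizing sequence with $H^i\to H^\infty$ pointwise. Suppose that both coordinates of $H^\infty$ have finite positive derivatives at some $t\in I\setminus\{\eta,\tau-\eta\}$. Call the derivative vector $h^\infty$.

Choose a smooth $f:\mathbb R\to\mathbb R^2$, supported in $(-1,1)$, such that
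$$\int f=0,\qquad |f_j'|\le h_j^\infty/2,\qquad \mu(t)\int f_1\,df_2>0 .$$
A small multiple of $(\phi',\pm\phi'')$ works for any nonzero bump function $\phi$.

On $I_r=[t-r,t+r]$, replace $H^i(v)$ by its chord plus $rf\{(v-t)/r\}$. In the estimates below, $i\to\infty$ first and then $r\to0$.

By monotonicity and differentiability, $H^i$ is uniformly within $o(r)$ of the tangent line of $H^\infty$ on $I_r$. The replacement is therefore nondecreasing. The change $\Delta$ equals $rf\{(\cdot-t)/r\}+o(r)$ and has total variation $O(r)$. Integration by parts gives
$$\int\Delta\,dv=o(r^2),\qquad\int(\Delta_1dH_2^i-\Delta_2dH_1^i)=o(r^2),$$
$$\frac12\int(\Delta_1d\Delta_2-\Delta_2d\Delta_1)=r^2\int f_1df_2+o(r^2).$$

Integrate (S1) over $x\in[0,1]$ and take its mean under $\mathbb P_\delta$. For each $x$, the first term has the form $\int c(v)^{\mathsf T}\Delta(v)\,dv$, where $c$ is bounded. The oscillation of $c$ on $I_r$ is $o(1)$. This is because the density of $\mathbb P_\delta$ is continuous, $t\notin\{\eta,\tau-\eta\}$, and $H^i+x\Delta$ varies by $O(r)$ on $I_r$. The first term is therefore $o(r^2)$.

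In the second term, $\mathbb P_\delta k(v;\vartheta_x)=\mathbb P_\delta k(t;\vartheta^i)+O(r)$ on $I_r$. The expected log likelihood thus changes by
$$r^2\,\mathbb P_\delta k(t;\vartheta^i)\int f_1df_2+o(r^2).$$
By (S11), for small fixed $r$ this is bounded below by a positive constant as $i\to\infty$. That is impossible for a maximizing sequence.

Monotone functions are differentiable almost everywhere, so the theorem follows. ∎

## S.8. Proof of Theorem 4

Let $\Pi$ now denote orthogonal projection onto the range of $\mathcal S$. The normal equations of (5) show that
$$\mu\equiv0\quad\Longleftrightarrow\quad\langle\psi-\Pi\psi,k(t)\rangle=0\ \text{ for all }t\in(0,\tau). \tag{S12}$$
This is a closed linear condition on $\psi$. Put $K=\int_0^\tau k(t)\,dt$.

The matrix $P(s,v)(E_1E_2-E_2E_1)P(v,t)$ has only two nonzero entries. Entry $(1,3)$ equals $P^{(1,1)}(s,v)P^{(2,2)}(v,t)$, and entry $(1,2)$ is its negative.

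(a) The function $K$ is continuous and satisfies $E(K\mid\mathcal R)=0$. If (S12) held for $\psi=K$, then $K$ would lie in the range of $\mathcal S$. Lemma 3(a) would then give $K=0$. But $K>0$ on histories with adjacent visits in states 1 and 3.

(b) Let $\psi^\circ=\partial_1\partial_2L_0/L_0$ and
$$f(\pi,\rho)=\langle\psi^\circ-\Pi\psi^\circ,K\rangle .$$
Where $f\ne0$, the linear functional $C\mapsto\langle\psi_C-\Pi\psi_C,K\rangle$ is nonzero, and (S12) gives the claim.

The likelihood and the numerators of the scores extend holomorphically to $\mathrm{Re}\,\rho>0$, as maps into bounded functions. By Lemma 3(a), $\mathcal S^*\mathcal S$ is invertible. Hence $f$ is real analytic on $(0,1)\times(0,\infty)$. It suffices to show that $f\not\equiv0$.

Let the subscript $j$ denote conditioning on $S_0=j$. Both $\psi^\circ$ and $K$ vanish when $S_0=2$. The projection $\Pi\psi^\circ$ therefore minimizes
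$$\|\psi^\circ-\mathcal S\|_1^2+\frac\pi{1-\pi}\|\mathcal S\|_2^2 .$$
The norm $\|\mathcal S\|_2$ depends only on $(\dot\gamma_2,\dot v,\dot H_2)$, and it controls them by Lemma 3(a). These components thus tend to zero as $\pi\to1$. Consequently
$$\frac{f(\pi,\rho)}{1-\pi}\to\langle\psi^\circ,K\rangle_1-\langle\Pi_1\psi^\circ,\Pi_1K\rangle_1, \tag{S13}$$
where $\Pi_1$ projects onto the scores for $(\gamma_1,H_1)$.

Now let $\rho\to0$. Given the design, a history with $N$ transitions has probability of exact order $\rho^N$. For $N=0,1,2$, the function $\psi^\circ$ equals $0$, $O(\rho)$ and $1+O(\rho)$.

The function $\rho^2K$ is positive and of exact order one on histories with adjacent visits in states 1 and 3. It is $O(\rho)$ on other histories with a transition, and zero otherwise. Therefore $\langle\psi^\circ,\rho^2K\rangle_1\ge c\rho^2$ for small $\rho$. Also, $|\psi^\circ|$ and $|\rho^2K|$ both have conditional mean $O(\rho^2)$ given the design.

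The score in the direction $\dot\gamma_1$, $\dot H_1=\rho y$ is bounded by a constant times
$$|\dot\gamma_1|+\sum_q|y(\tau_q)|+\int|y|\,dt .$$
The calculation in Lemma 3(a), with a leaving probability of order $\rho$, bounds its squared norm below by $c\rho(|\dot\gamma_1|^2+\|y\|^2)$. Hence $\Pi_1\psi^\circ$ and $\Pi_1(\rho^2K)$ both have norm $O(\rho^{3/2})$.

The limit in (S13), multiplied by $\rho^2$, is thus at least $c\rho^2-O(\rho^3)$. This is positive for small $\rho$, so $f\not\equiv0$.

(c) The same lower bound for both transitions, combined with (S4), gives $W_{jj}\ge c/\rho$. The product $V_{q1}V_{q2}$ vanishes unless $S_{q-1}=1$ and $S_q=2$. On a history with $N$ transitions it is $O(\rho^{-N})$. So $W_{12}=O(1)$, and both entries of $Wh$ are positive for small $\rho$. ∎
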